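# Learning to Select-Rank from Total Rewards: Minimax Regret on the Permutahedron in Cubic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Online platforms often observe a single satisfaction signal for a whole ranked list, from users whose tastes change over time. We study ranking $N$ items over $T$ rounds when item qualities are adversarial and only the position-weighted total is revealed. With linear position weights, this is bandit optimization over the permutahedron. Ailon, Hatano and Takimoto asked whether optimal regret, which they took to be $O(N\sqrt T)$, is compatible with $O(N^3)$ time per round. We settle this problem. The minimax regret is
$$\Theta\Big(\min\Big\{T,\;N\sqrt{T\log(2+\min\{N,T/N^2\})}\Big\}\Big),$$
so $O(N\sqrt T)$ is unattainable at any computational cost, while the true optimum is attained in $O(N^3)$ operations per round. Our algorithm places optimistic weights on item-position edges and maintains a fractional matching. For selecting and ranking $K$ of $N$ items under arbitrary position weights, it has regret $O(\sqrt{NKT\log N})$ and uses $O(NK^2+N\log N)$ operations per round.

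## 1. Introduction

A platform that displays a list must decide which items to show and in what order. Often it cannot attribute the outcome to individual items. A session length or a satisfaction rating describes the page as a whole, and the audience that produces it keeps changing.

A basic model gives each item a hidden quality, which may vary arbitrarily between rounds, and reveals the sum of the qualities weighted by position. When the weights are linear, the actions are the vertices of the permutahedron. Exponential weights over all permutations has regret $O(N\sqrt{T\log N})$ (Cesa-Bianchi & Lugosi, 2012), but it requires permanents. The BanditRank algorithm of Ailon et al. (2014) takes $O(N^3)$ time per round, with the weaker guarantee $O(N^{3/2}\sqrt T)$. The main open problem of the journal version (Ailon et al., 2016) is whether regret $O(N\sqrt T)$ and time $O(N^3)$ can be achieved together, or whether one must be traded for the other.

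Our starting point is the Upper Confidence Ranking method of Wang et al. (2024). It treats position as a regression covariate, gives each item-position edge an estimate plus an elliptical bonus, and solves a bipartite matching. With the identity link and all items displayed, its reward model is an affine function on the permutahedron. However, the method needs fixed parameters and a separate response from every displayed item.

We show that edge-level optimism survives with one response per list. The main step is a randomization that moves many items at once, each with its own random sign, without changing the expected reward. Correlating the total reward with these signs estimates every edge weight. Our results are the following.

- For arbitrary position weights, we select and rank $K$ of $N$ items with regret at most $80\sqrt{NKT\log(eN)}$, using $O(NK^2+N\log N)$ operations per round.
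- On the permutahedron, every learner has worst-case regret $\Omega(N\sqrt{T\log N})$ once $T\ge N^3$.
- We determine the minimax regret on the permutahedron up to constants for all $N\ge3$ and $T\ge1$, and attain it in $O(N^3)$ operations per round.

### 1.1. Related Works

Most ranking bandits assume item-level feedback (Lagrée et al., 2016; Lattimore et al., 2018; Wang et al., 2024). Under full information, the permutahedron is well understood (Yasutake et al., 2011; Ailon, 2014).

With total-reward feedback, general linear bandit methods apply. Exponential weights is not known to be fast on this action set (Bubeck et al., 2012). Log-concave sampling gives regret $\tilde O(N\sqrt T)$ (Hazan & Karnin, 2016), at a cost that Ailon et al. (2014) estimate as $\tilde O(N^4)$ per round. Wei (2026) obtains $\sqrt T$ regret on general action sets by perturbation. Gopalan (2026) attains $O(d\sqrt T)$ efficiently in dimension $d$ when the parameter is fixed. For unordered $K$-subsets with $K\le N/2$, Ito et al. (2019) prove an $\Omega(\sqrt{NKT})$ lower bound for large $T$. Bacchiocchi et al. (2026) solve the subset problem efficiently with high probability against adaptive adversaries. Our guarantees concern expected regret and cover every vector of position weights.

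The conference paper of Ailon et al. (2014) also states an $O(N\sqrt T)$ bound for a second algorithm, OSMDRank, when the quality vectors have $\ell_1$ norm at most $1/N$. Our hard instances obey this restriction, so that bound cannot hold. The estimator of OSMDRank inverts the second-moment matrix of an auxiliary distribution, which differs from that of the permutation played.

Several of our tools are borrowed.

- Multiplicative updates of fractional matchings appear in Helmbold & Warmuth (2009) and, with bandit feedback, in Combes et al. (2015). We use one normalization pass per round, as in Ballu & Berthet (2023), and the feasibility repair of Altschuler et al. (2017).
- Variance bonuses for adversarial bandits go back to Bartlett et al. (2008); see also Zimmert & Lattimore (2022). Our quadratic multiplier resembles the influence function of Catoni (2012).
- Our rounding steps follow Gandhi et al. (2006) and Yasutake et al. (2011).
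- In the lower bound, Shamir (2013) balances information against a quadratic cost, and Cohen et al. (2017) use correlated noise. Li et al. (2019) accumulate a logarithm over stages, with changing action sets.

The new ingredients are the edge features, the sampler that explores them simultaneously, and the multiscale instance on the permutahedron.

## 2. Problem Setup

A platform assigns $N$ items to $N$ positions with known weights. Items that are not displayed occupy positions of weight zero. Let $w_1>\dots>w_r$ be the distinct weights, with $r\ge2$. The $n_k$ positions of weight $w_k$ form *tier* $k$. A ranking is a map $\sigma:[N]\to[r]$ that sends $n_k$ items to tier $k$. We identify it with the vector $x^\sigma=(w_{\sigma(j)})_{j\in[N]}$, and write $\mathcal A$ for the set of these vectors.

Quality vectors $\theta_1,\dots,\theta_T\in\mathbb R^N$ are fixed in advance and hidden. In round $t$, the learner picks $x_t\in\mathcal A$ and observes a single number $Y_t$.

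**Assumption 2.1 (Bounded Rewards).** For all $x\in\mathcal A$ and all $t$, $|\langle x,\theta_t\rangle|\le1$. Moreover $|Y_t|\le1$, and $Y_t$ has mean $\langle x_t,\theta_t\rangle$ given the past and the learner's randomness.

The case studied by Ailon et al. is $Y_t=\langle x_t,\theta_t\rangle$. The *cumulative regret* is
$$R_T=\max_{x\in\mathcal A}\;\mathbb E\sum_{t=1}^T\langle x-x_t,\theta_t\rangle .$$
Running times count arithmetic operations, comparisons and biased coin flips.

### 2.1. Reward Structure

Our regret bound depends on the weights only through
$$D=\sum_{k=1}^r n_k\log(N/n_k)\le N\log r .$$

**Example 2.2 (Permutahedron).** The weights are $N,N-1,\dots,1$, or these numbers shifted to sum to zero. Then $r=N$ and $D=N\log N$. All our results hold for both versions.

**Example 2.3 (Select-Rank).** Only $K$ positions have nonzero weight, as in discounted cumulative gain or reciprocal rank. Then $r\le K+1$ and $D\le K\log(eN)$.

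A *fractional matching* is a nonnegative $N\times r$ matrix with row sums $1$ and column sums $n_1,\dots,n_r$. Let $\mathcal B$ be the set of these matrices. For $X\in\mathcal B$, the vector $Xw$ lies in the convex hull of $\mathcal A$ (Lemma C.2). The uniform fractional matching is $U_{jk}=n_k/N$.

## 3. Optimistic Fractional Matching: Learning to Rank from One Signal

Optimistic Fractional Matching (OFM) keeps a positive weight on every item-position edge. Two difficulties arise. First, all edge rewards must be estimated from one number. Second, the exploration must be large enough for accurate estimates, yet stay within the convex hull of the rankings. Sections 3.1 and 3.2 address these in turn and define the quantities used below. The symbol $\circ$ denotes the entrywise product.

**Algorithm 1: Optimistic Fractional Matching (OFM)**

*Require:* learning rate $\eta$ and mixing rate $\gamma$. Set $W=U$. For $t=1,\dots,T$:

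1. Let $\rho_j=\sum_kW_{jk}$ and $\widetilde W_{jk}=W_{jk}/\max\{1,\rho_j\}$.
2. Let $a_j=1-\sum_k\widetilde W_{jk}$, $b_k=n_k-\sum_j\widetilde W_{jk}$ and $\zeta=\sum_ja_j$. Set $\bar X=\widetilde W+ab^\top/\zeta$, or $\bar X=\widetilde W$ if $\zeta=0$.
3. Set $X=(1-\gamma)\bar X+\gamma U$, and define $z_{jk}$ and $V$ by (1).
4. Draw $(x_t,u)$ from Algorithm 2 with input $X$. Play $x_t$ and observe $Y_t$.
5. Compute $\hat\mu_{jk}$ and $\beta_{jk}$ by (2), and set
$$M_{jk}=(1+\eta\hat\mu_{jk}+\eta^2\hat\mu_{jk}^2)(1+2\eta^2\beta_{jk}).$$
6. Replace $W$ by $\widetilde W\circ M$, with each column $k$ rescaled to sum to $n_k$.

The matrix $W$ stays positive and has the correct column sums. Hence $a,b\ge0$ and $\sum_kb_k=\zeta$, so $\bar X$ and $X$ belong to $\mathcal B$.

**Algorithm 2: Subroutine: Simultaneous Exploration**

*Require:* $X\in\mathcal B$ with positive entries.

1. Use Lemma C.1 to draw a set $S$ of edges $(j,k)$ with $k\ne m_j$. Each such edge is included with probability $X_{jk}$. Every cut $l$ is crossed by at most one edge of each item, and by $C_l<Q_l+2$ edges in total.
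2. Draw independent uniform signs $\xi_{jk}$ for $(j,k)\in S$. Set $u=\sum_{(j,k)\in S}\xi_{jk}z_{jk}$.
3. Form $y$ by (3). Use Lemma C.2 to draw $x\in\mathcal A$ with conditional mean $y$.

*Return* $(x,u)$.

### 3.1. Constructing Edge Estimates and Bonuses

Fix a positive $X\in\mathcal B$. For $l\in[r-1]$, *cut* $l$ separates tiers $1,\dots,l$ from the rest. Define
$$\delta_l=w_l-w_{l+1},\qquad F_{jl}=\sum_{k\le l}X_{jk},\qquad q_{jl}=\min\{F_{jl},1-F_{jl}\},$$
$$Q_l=\sum_jq_{jl},\qquad \nu_l=(q_{jl}/Q_l)_{j\in[N]}.$$
Let $m_j$ be the median tier of item $j$, that is, the smallest $m$ with $\sum_{k\le m}X_{jk}\ge1/2$. Put $s_{jl}=1$ if $m_j>l$, and $s_{jl}=-1$ otherwise.

Edge $(j,k)$ *crosses* cut $l$ if exactly one of $k$ and $m_j$ is at most $l$. The edges of item $j$ that cross cut $l$ have total mass $q_{jl}$ under $X$.

The edge features and their design matrix are
$$z_{jk}=\sum_{l\text{ crossed by }(j,k)}\delta_l\,s_{jl}\,(e_j-\nu_l),\qquad V=\sum_{j,k}X_{jk}z_{jk}z_{jk}^\top. \tag{1}$$
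The feature $z_{jk}$ describes moving item $j$ from its median tier to tier $k$. At each cut on the way, one unit of mass must move in the opposite direction, and it is taken from the distribution $\nu_l$.

With $V^+$ the pseudoinverse, the estimate and the bonus are
$$\hat\mu_{jk}=10\,Y_t\,z_{jk}^\top V^+u,\qquad \beta_{jk}=100\,z_{jk}^\top V^+z_{jk}. \tag{2}$$

### 3.2. Simultaneous Exploration via Flow Rounding

Let $\omega_{jl}=1+\xi_{jk}$ if an edge $(j,k)\in S$ crosses cut $l$, and let $\omega_{jl}=0$ otherwise. Define
$$G_l=F_{\cdot l}+\frac1{10}\sum_js_{jl}(\omega_{jl}-q_{jl})(e_j-\nu_l)+\frac15\mathbb 1\{Q_l<1\}(C_l-Q_l)\,s_{\cdot l}\circ\nu_l,$$
$$y=w_r\mathbf 1+\sum_{l=1}^{r-1}\delta_lG_l. \tag{3}$$
The first correction in $G_l$ applies all selected moves together and subtracts their mean. When $Q_l\ge1$, the items in $\nu_l$ have enough room to absorb these moves. When $Q_l<1$, the second correction creates that room whenever the cut is crossed.

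**Remark 3.1.** The edges in $S$ need not be independent, because the signs make the moves uncorrelated. This lets us choose $S$ by rounding a flow, which bounds every $C_l$ with certainty.

## 4. Main Results on Cumulative Regret

We state the guarantees here and outline the argument in Section 4.1. The appendices contain complete proofs.

**Theorem 4.1.** *Suppose Assumption 2.1 holds. Let $\eta=\frac1{40}\sqrt{\min\{1,D/T\}/N}$ and $\gamma=100\eta^2N$. Then OFM satisfies*
$$R_T\le80\sqrt{NDT}$$
*and uses $O(Nr^2+N\log N)$ operations per round.*

For Example 2.3, the bound is $80\sqrt{NKT\log(eN)}$. For the permutahedron, it is $80N\sqrt{T\log N}$. This improves the guarantee of BanditRank by a factor of order $\sqrt{N/\log N}$ at the same order of running time.

The logarithm cannot be removed. Write
$$\Phi(N,T)=\min\Big\{T,\;N\sqrt{T\log(2+\min\{N,T/N^2\})}\Big\}.$$

**Theorem 4.2.** *There is a universal constant $c_0>0$ with the following property. On the permutahedron, for every $N\ge3$, every $T\ge1$ and every learner, some sequence with $\|\theta_t\|_1\le1/N$ and feedback $Y_t=\langle x_t,\theta_t\rangle$ gives $R_T\ge c_0\Phi(N,T)$.*

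Such sequences satisfy Assumption 2.1, since $\|x\|_\infty\le N$. Merging adjacent tiers at short horizons gives the matching upper bound.

**Corollary 4.3.** *For $N\ge3$ and $T\ge1$, the minimax regret on the permutahedron is $\Theta(\Phi(N,T))$. It is attained with $O(N^3)$ operations per round.*

### 4.1. Proof Sketch of Theorems 4.1 and 4.2

The upper bound has three steps: (i) the edge features represent the reward of every fractional matching; (ii) the sampler is feasible and estimates every edge; and (iii) the bonus compensates for the variance of these estimates. Throughout, $\mu_{jk}=\langle z_{jk},\theta_t\rangle$, and $\mathbb E_t$ conditions on the rounds before $t$.

Step (i) is deterministic.

**Lemma 4.4.** *For positive $X\in\mathcal B$:*

*(a) $\sum_{j,k}(Z_{jk}-Z'_{jk})z_{jk}=(Z-Z')w$ for all $Z,Z'\in\mathcal B$;*

*(b) $|\mu_{jk}|\le2$;*

*(c) the range of $V$ is $\mathbf 1^\perp$, $\sum_{j,k}X_{jk}\beta_{jk}\le100N$, and $\beta_{jk}\le100/X_{jk}$.*

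Step (ii) is the central one.

**Proposition 4.5.** *Algorithm 2 is well defined, and*
$$\mathbb E_t[x_t]=Xw,\qquad \mathbb E_t[\hat\mu_{jk}]=\mu_{jk},\qquad \mathbb E_t[\hat\mu_{jk}^2]\le\beta_{jk}.$$

For step (iii), fix a ranking $\sigma$ and define
$$\Psi(W)=\sum_{j,k}W_{jk}-N-\sum_j\log W_{j,\sigma(j)}.$$
Let $W_t$ be the weight matrix at the start of round $t$.

**Lemma 4.6.** *With the parameters of Theorem 4.1,*
$$\mathbb E_t[\Psi(W_{t+1})]-\Psi(W_t)\le-\eta\,\mathbb E_t\langle x^\sigma-x_t,\theta_t\rangle+1600\eta^2N.$$

Summing over rounds gives the regret bound.

For Theorem 4.2, the adversary draws the target ranking by repeated halving. Each phase hides which half of its current block each item belongs to, and rewards the halvings already made. Moving an item far from its block is informative, but the regret and the information both grow quadratically with the distance. Each of $L$ phases therefore costs $\Omega(N\sqrt{T/L})$, and a single ranking is optimal in all of them.

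## A. Omitted Technical Proofs

### A.1. Proof of Theorem 4.1

*Regret.* If $T<D$, then $R_T\le2T\le2\sqrt{DT}$. Suppose now that $T\ge D$. Since $v-1-\log v\ge0$ for $v>0$, the function $\Psi$ is nonnegative on positive matrices. Also $\Psi(U)=D$. Summing Lemma 4.6 gives
$$R_T\le D/\eta+1600\eta NT=80\sqrt{NDT}.$$

*Running time.* Lemmas C.1 and C.2 take $O(Nr^2+N\log N)$ operations. Apart from the linear algebra below, the other steps take $O(Nr)$.

The features are stored implicitly. Let $B$ be the $N\times r$ matrix whose $k$th column is $\sum_{l\ge k}\delta_l\nu_l$. Then
$$z_{jk}=(w_k-w_{m_j})e_j-(B_{\cdot k}-B_{\cdot m_j}). \tag{4}$$
Expanding (1) gives
$$V=\Lambda-HB^\top-BH^\top+B\Gamma B^\top.$$
Here $\Lambda$ is diagonal, with $\Lambda_{jj}=\sum_kX_{jk}(w_k-w_{m_j})^2>0$. The matrices $H\in\mathbb R^{N\times r}$ and $\Gamma\in\mathbb R^{r\times r}$ can be formed in $O(Nr)$ operations.

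By Lemma 4.4(c), the inverse $A=(V+\mathbf 1\mathbf 1^\top)^{-1}$ exists and agrees with $V^+$ on $\mathbf 1^\perp$. The matrix being inverted is $\Lambda$ plus a product with inner dimension $2r+1$. The Woodbury identity therefore gives $A$ in the same form in $O(Nr^2)$ operations.

Within this budget we also obtain the diagonal of $A$, the matrices $AB$ and $B^\top AB$, and the vectors $u$, $Au$ and $B^\top Au$. By (4), each quantity in (2) then takes $O(1)$ operations. ∎

### A.2. Proof of Lemma 4.4

(a) By (4), $z_{jk}$ equals $w_ke_j$ plus a term depending only on $j$ and a term depending only on $k$. These two terms contribute nothing, because $Z-Z'$ has zero row and column sums.

(b) Exchanging items $i$ and $j$ between tiers $1$ and $r$ shows that $(w_1-w_r)|\theta_{t,i}-\theta_{t,j}|\le2$. Each $\nu_l$ is a probability vector, and $\sum_l\delta_l=w_1-w_r$. The claim follows from (1).

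(c) Every feature is orthogonal to $\mathbf 1$. Applying (a) to the same exchange shows that the span of the features contains every $e_i-e_j$. Since $X$ is positive, the range of $V$ is $\mathbf 1^\perp$. Hence
$$\sum_{j,k}X_{jk}z_{jk}^\top V^+z_{jk}=\operatorname{tr}(V^+V)=N-1.$$
Finally, $X_{jk}z_{jk}z_{jk}^\top\preceq V$ implies $X_{jk}z_{jk}^\top V^+z_{jk}\le1$. ∎

### A.3. Proof of Proposition 4.5

*Feasibility.* To apply Lemma C.2, we show that $G_l\in[0,1]^N$ and that its entries sum to $n_1+\dots+n_l$. Fix $l$ and omit it from the subscripts, so that $\nu_j=q_j/Q$.

Let $h_j=\mathbb 1\{m_j\le l\}$. Then $F_j=h_j+s_jq_j$, and $G_j=h_j+s_jg_j$, where
$$g_j=q_j+\frac{\omega_j-q_j}{10}-\frac{s_j\nu_j\Delta}{10}+\frac{\mathbb 1\{Q<1\}(C-Q)\nu_j}{5},\qquad \Delta=\sum_is_i(\omega_i-q_i).$$
Thus $G_j\in[0,1]$ exactly when $g_j\in[0,1]$. We use the bounds $q_j\le1/2$, $0\le\omega_j\le2$ and $\sum_j\omega_j\le2C$.

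Suppose $Q\ge1$. Then $C\le3Q$, so $|\Delta|\le2C+Q\le7Q$ and $\nu_j|\Delta|\le7q_j$. Hence
$$0.2\,q_j\le g_j\le1.6\,q_j+0.2\le1.$$

Suppose $Q<1$. Then $C\le2$. The number $\sum_js_jq_j=\sum_jF_j-\sum_jh_j$ is an integer of absolute value less than one, so it is zero. Consequently $\sum_js_j\nu_j=0$, $\nu_j\le1/2$ and $|\Delta|\le2C$. Hence
$$0.7\,q_j\le g_j\le0.7\,q_j+0.2+0.4\,C\nu_j\le0.95.$$

In both cases the corrections in (3) have coordinate sum zero. Therefore $\sum_jG_j=\sum_jF_j=n_1+\dots+n_l$.

*Moments.* We have $\mathbb E_t\omega_{jl}=q_{jl}$ and $\mathbb E_tC_l=Q_l$. Therefore
$$\mathbb E_tx_t=\mathbb E_ty=w_r\mathbf 1+\sum_l\delta_lF_{\cdot l}=Xw.$$

Collecting the terms of (3) that contain a sign gives $y=y^0+u/10$, where $y^0$ depends only on $X$ and $S$. Independence of the signs gives
$$\mathbb E_t[u\mid S]=0,\qquad \mathbb E_t[uu^\top]=\mathbb E_t\sum_{(j,k)\in S}z_{jk}z_{jk}^\top=V.$$
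The last equality uses $z_{j,m_j}=0$.

Given $S$ and the signs, $Y_t$ has mean $\langle y,\theta_t\rangle$. Thus $\mathbb E_t[Y_tu]=V\theta_t/10$, and
$$\mathbb E_t\hat\mu_{jk}=z_{jk}^\top V^+V\theta_t=\mu_{jk}.$$
Since $|Y_t|\le1$, we also have $\mathbb E_t\hat\mu_{jk}^2\le100z_{jk}^\top V^+VV^+z_{jk}=\beta_{jk}$. ∎

### A.4. Proof of Lemma 4.6

The parameters satisfy $\eta\le1/4$ and $\gamma\le1/2$. We follow $\Psi$ through the three changes made to $W$.

*Row scaling.* Let $v_j=\max\{\rho_j-1,0\}$, so that $\zeta=\sum_jv_j$. Then
$$\Psi(\widetilde W)-\Psi(W_t)=\sum_j\big(\log(1+v_j)-v_j\big).$$
The maximum of $\log(1+v)-(1-2\eta)v$ over $v\ge0$ is $-\log(1-2\eta)-2\eta\le4\eta^2$. Hence
$$\Psi(\widetilde W)-\Psi(W_t)\le-2\eta\zeta+4\eta^2N. \tag{5}$$

*Multiplication.* Since $X_{jk}\ge\gamma/N$, Lemma 4.4(c) gives $\eta^2\beta_{jk}\le1$.

For every real $v$, we have $\log(1+v+v^2)\ge v-v^2$. For $v\ge0$ this follows from $\log(1+v)\ge v-v^2/2$, and for $v\le0$ it follows from $e^v\le1+v+v^2$. Also $\log(1+2v)\ge v$ on $[0,1]$. Proposition 4.5 and $|\eta\mu_{jk}|\le1/2$ now yield
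$$\mathbb E_t\log M_{jk}\ge\eta\mu_{jk},$$
$$\mathbb E_tM_{jk}\le(1+\eta\mu_{jk}+\eta^2\beta_{jk})(1+2\eta^2\beta_{jk})\le1+\eta\mu_{jk}+6\eta^2\beta_{jk}.$$

Let $Z\in\mathcal B$ be the indicator matrix of $\sigma$. Since $\widetilde W\le\bar X\le2X$ entrywise, Lemma 4.4(c) gives
$$\mathbb E_t\Psi(\widetilde W\circ M)-\Psi(\widetilde W)\le\eta\langle\widetilde W-Z,\mu\rangle+1200\eta^2N. \tag{6}$$
The matrix $\bar X-\widetilde W$ is nonnegative with total mass $\zeta$. By Lemma 4.4(a) and (b),
$$\langle\widetilde W-Z,\mu\rangle\le\langle\bar Xw-x^\sigma,\theta_t\rangle+2\zeta\le\langle Xw-x^\sigma,\theta_t\rangle+2\gamma+2\zeta. \tag{7}$$

*Column scaling.* Rescaling a column from sum $v$ to sum $n_k$ changes $\Psi$ by $n_k\big(1-v/n_k+\log(v/n_k)\big)\le0$.

Combining this with (5)–(7), the terms in $\zeta$ cancel. The remaining error is $1204\eta^2N+2\eta\gamma\le1600\eta^2N$. Since $Xw=\mathbb E_tx_t$, the lemma follows. ∎

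## B. Technical Proofs for the Permutahedron

### B.1. Proof of Theorem 4.2

The *affinity* of two laws $P,P'$ is $\int\sqrt{dP\,dP'}$. We need noise that has small $\ell_1$ norm and masks the reward of every permutation.

Let $J$ be a uniformly random three-element subset of $[N]$. Let $g_j$, $j\in J$, be independent with density $\cos^2(\pi v/2)$ on $[-1,1]$. Set
$$\psi=\frac1{6N}\sum_{j\in J}g_je_j.$$
Then $\mathbb E\psi=0$ and $\|\psi\|_1\le1/(2N)$.

**Lemma B.1.** *For every $x\in\mathcal A$ and $a,a'\in\mathbb R$, the laws of $(J,a+\langle x,\psi\rangle)$ and $(J,a'+\langle x,\psi\rangle)$ have affinity at least $1-800(a-a')^2$.*

The proof is in Appendix B.2.

*The instance.* If $T<N^2$, set $L=1$. Otherwise set
$$L=\min\big\{\lfloor\log_2N\rfloor,\;1+\lfloor\log_{32}(T/N^2)\rfloor\big\}.$$
Let $\tau=\lfloor T/L\rfloor$. When $T\ge N^2$, we have $T\ge32^{L-1}N^2\ge L\,16^{L-1}N^2$, so $\sqrt\tau\ge4^{L-1}N$. In both cases,
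$$\max\{\sqrt\tau,N\}\ge4^{L-1}N. \tag{8}$$

Let $N'=2^L\lfloor N/2^L\rfloor\ge N/2$. Initially, items $1,\dots,N'$ form one block, associated with the interval of the $N'$ smallest weights. The other items receive the remaining weights in a fixed order.

There are $L$ phases of $\tau$ rounds each. In phase $p$, put $m=N'/2^p$. Every current block has $2m$ items and an interval of $2m$ consecutive weights. Pair its items by a fixed rule, and draw an independent uniform sign $\varepsilon$ for each pair $(i,j)$. If $\varepsilon=1$, send $i$ to the upper half of the interval and $j$ to the lower half. Otherwise do the reverse. The halves become the new blocks.

Let $c\in\mathbb R^N$ assign each item the midpoint of its new interval, or its fixed weight if it lies in no block. For each pair, $c_i-c_j=m\varepsilon$, while $c_i+c_j$ does not depend on $\varepsilon$. During the phase, use
$$\theta_t=\lambda c+\psi_t,\qquad \lambda=\frac{\kappa}{m^2\max\{\sqrt\tau,N\}},\qquad \kappa=10^{-3},$$
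where the $(J_t,\psi_t)$ are independent copies of $(J,\psi)$. After round $L\tau$, use $\theta_t=0$.

Since $m\ge N/2^{L+1}$, inequality (8) gives $\lambda\le16\kappa/N^3$. Together with $\|c\|_1\le N^2$, this gives $\|\theta_t\|_1\le1/N$.

*Regret as a squared distance.* Let $x^*\in\mathcal A$ be a ranking, determined by the signs, that respects the final intervals and the fixed weights. In every phase,
$$\|x^*-c\|_2^2=N'(m^2-1)/12.$$
All actions have the same Euclidean norm, and $\psi_t$ is independent of $(x_t,x^*)$. Therefore
$$\mathbb E\langle x^*-x_t,\theta_t\rangle=\frac\lambda2\Big(\mathbb E\|x_t-c\|_2^2-\frac{N'(m^2-1)}{12}\Big). \tag{9}$$

*One pair.* Fix a phase; sums over $t$ now range over its rounds. Condition on the earlier phases, and fix a pair $(i,j)$ with sign $\varepsilon$. Condition also on the other signs of this phase and on the learner's randomness. The sign $\varepsilon$ remains uniform, and $d_t=x_{t,i}-x_{t,j}$ is determined by the earlier observations.

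Record $(J_t,Y_t)$ as long as the running sum of $d_t^2$, including the current round, is at most $4m^2\tau$. Afterwards record a constant symbol.

Flipping $\varepsilon$ shifts $Y_t$ by $\lambda md_t$. Along every record, the squared shifts sum to at most $4\lambda^2m^4\tau\le4\kappa^2$. By Lemmas B.1 and C.3, the laws of the record under the two signs have total variation distance at most
$$\sqrt{2\cdot800\cdot4\kappa^2}=80\kappa\le1/12.$$

Let $\mathcal E$ be the event $\sum_td_t^2\le4m^2\tau$, and let $f=\mathbb 1_{\mathcal E}\sum_td_t$. This is a function of the record, and $|f|\le2m\tau$ by Cauchy–Schwarz. Hence $\mathbb E[\varepsilon f]\le m\tau/6$. Moreover,
$$\sum_t(d_t-m\varepsilon)^2\ge m^2\tau-2m\varepsilon f.$$
On $\mathcal E$, this follows by expanding the square. Off $\mathcal E$, it follows from the triangle inequality in $\mathbb R^\tau$. Taking expectations,
$$\mathbb E\sum_t(d_t-m\varepsilon)^2\ge\tfrac23m^2\tau. \tag{10}$$

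*Summation.* For each pair,
$$(x_{t,i}-c_i)^2+(x_{t,j}-c_j)^2\ge\tfrac12(d_t-m\varepsilon)^2.$$
Summing (10) over the $N'/2$ pairs gives $\mathbb E\sum_t\|x_t-c\|_2^2\ge N'm^2\tau/6$. By (9), each phase contributes at least $\lambda N'm^2\tau/24$. The total expected regret against $x^*$ is therefore at least
$$\frac{\kappa LN\tau}{48\max\{\sqrt\tau,N\}}.$$

For $T<N^2$, this equals $\kappa T/48$. For $T\ge N^2$, it is at least $\kappa N\sqrt{LT/2}/48$, and $L=\Omega(\log(2+\min\{N,T/N^2\}))$.

The sequence $(\theta_t)$ was drawn independently of the learner. Hence some fixed realization has $R_T\ge c_0\Phi(N,T)$. ∎

### B.2. Proof of Lemma B.1

The square root of the density of $g_j$ is $\varphi(v)=\cos(\pi v/2)\mathbb 1\{|v|\le1\}$. It is absolutely continuous, with $\|\varphi'\|_2^2=\pi^2/4$. For a shift by $h$, one minus the affinity therefore equals
$$\tfrac12\|\varphi(\cdot-h)-\varphi\|_2^2\le\pi^2h^2/8.$$

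Let $\chi=\max_{j\in J}|x_j|$, and choose an index that attains the maximum. Revealing the variables $g_j$ at the other two indices can only decrease the affinity. What remains is a shift of one variable by $6N|a-a'|/\chi$.

The weights are spaced by one, so their $i$th smallest absolute value is at least $(i-1)/2$. Hence
$$\mathbb E\chi^{-2}\le\sum_{i=3}^N\frac{\binom{i-1}2}{\binom N3}\cdot\frac4{(i-1)^2}\le\frac{12}{N(N-1)}\le\frac{18}{N^2}.$$
One minus the affinity is thus at most $\frac{\pi^2}8\cdot36\cdot18\,(a-a')^2\le800(a-a')^2$. ∎

### B.3. Proof of Corollary 4.3

Theorem 4.2 gives the lower bound. For the upper bound, let $r=\min\{N,2+\lfloor\sqrt T/N\rfloor\}$. Split the positions into $r$ nonempty consecutive groups of size at most $\lceil N/r\rceil$. Replace each weight by its group average, and run OFM on these $r$ tiers.

To play one of its actions, shuffle each group uniformly. The resulting feedback satisfies Assumption 2.1 for the merged problem. By Theorem 4.1, the regret against merged actions is at most $80N\sqrt{T\log r}$.

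If $r=N$, nothing is lost by merging. Otherwise, let $x'$ be the merged version of a permutation $x$. Then $x-x'\perp\mathbf 1$ and $\|x-x'\|_\infty\le N/(2r)$.

The largest and smallest rewards of permutations in round $t$ differ by $\sum_{i<j}|\theta_{t,i}-\theta_{t,j}|$, so this sum is at most $2$. If $\bar\theta_t$ is the average coordinate of $\theta_t$, it follows that $\sum_j|\theta_{t,j}-\bar\theta_t|\le4/N$. Hence $|\langle x-x',\theta_t\rangle|\le2/r$. Merging therefore costs at most $2T/r\le2N\sqrt T$ in total.

Finally, $\log r\le2\log(2+\min\{N,T/N^2\})$, and $R_T\le2T$ always holds. Thus $R_T=O(\Phi(N,T))$. Since $r\le N$, each round takes $O(N^3)$ operations. ∎

## C. Supporting Lemmas

The first lemma applies dependent rounding (Gandhi et al., 2006) to a network built from the cuts.

**Lemma C.1 (Flow Rounding).** *The set $S$ in Step 1 of Algorithm 2 can be drawn in $O(Nr^2)$ operations.*

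*Proof.* First consider the edges with $k>m_j$. Create a node for each item and each tier. For each such edge, send $X_{jk}$ units around the cycle
$$\text{tier }m_j\to\text{item }j\to\text{tier }k\to\text{tier }k-1\to\dots\to\text{tier }m_j.$$
In the resulting circulation, the arc entering item $j$ carries at most $1/2$. The arc from tier $l+1$ to tier $l$ carries $Q_l^-=\sum_{j:m_j\le l}q_{jl}$.

While a fractional arc remains, find an undirected cycle of fractional arcs. One exists because conservation prevents any node from meeting exactly one fractional arc. Push flow around the cycle until some arc first becomes integral. Choose between the two directions with probabilities that make the expected change zero.

At the end, every arc has been rounded up or down and has kept its expectation. Put $(j,k)$ in $S$ if the arc from item $j$ to tier $k$ carries one unit. The marginals are correct, and each item receives at most one edge.

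Consider the node set consisting of tiers $1,\dots,l$ and the items with $m_j\le l$. Its only entering arc runs from tier $l+1$ to tier $l$. Its leaving arcs are the edges under consideration that cross cut $l$. Thus at most $\lceil Q_l^-\rceil$ selected edges cross this cut.

Treat the edges with $k<m_j$ symmetrically. For a given item and cut, only one of the two families can cross. Also
$$C_l\le\lceil Q_l^-\rceil+\lceil Q_l-Q_l^-\rceil<Q_l+2.$$

There are $O(Nr)$ arcs, and hence $O(Nr)$ pushes. No two item nodes are adjacent, so a non-backtracking walk on the fractional arcs finds a cycle in $O(r)$ steps. ∎

The second lemma is the classical transfer argument for majorization. Yasutake et al. (2011) give such a decomposition for the permutahedron.

**Lemma C.2 (Rounding to a Ranking).** *Suppose each $G_l\in[0,1]^N$ has coordinate sum $N_l=n_1+\dots+n_l$, and let $y=w_r\mathbf 1+\sum_l\delta_lG_l$. Given $y$, one can draw $x\in\mathcal A$ with mean $y$ in $O(N\log N)$ operations. In particular, this applies to $y=Xw$ for $X\in\mathcal B$.*

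*Proof.* Relabel the items so that $y$ is nonincreasing. Initialize both $x$ and $v$ to the nonincreasing element of $\mathcal A$. Any $p$ coordinates of $G_l$ sum to at most $\min\{p,N_l\}$. Hence
$$\sum_{i\le p}y_i\le\sum_{i\le p}v_i\quad\text{for all }p,$$
with equality at $p=N$. We maintain these relations and $\mathbb Ex=v$.

If $v\ne y$, let $i$ be the first index with $v_i\ne y_i$, and let $j$ be the first with $v_j<y_j$. Then $i<j$ and $v_i>y_i\ge y_j>v_j$. Put $h=\min\{v_i-y_i,\,y_j-v_j\}$. Independently exchange $x_i$ and $x_j$ with probability $h/(v_i-v_j)$. Then move $h$ from $v_i$ to $v_j$, so that $\mathbb Ex=v$ again.

For $i\le p<j$, the prefix inequality had slack at least $v_i-y_i\ge h$, so it persists. Each step permanently fixes a coordinate, and both indices move only to the right. After sorting, the procedure takes $O(N)$ operations.

For the last claim, take $G_l=F_{\cdot l}$. ∎

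The last lemma is a standard adaptive form of the product rule for affinities.

**Lemma C.3 (Adaptive Affinity Bound).** *Two experiments each generate $\tau$ observations. After any history, suppose their next observations have affinity at least $1-\epsilon_t$, where $\epsilon_t\ge0$ may depend on the history. If $\sum_t\epsilon_t\le\epsilon\le1$ along every history, then the joint laws have total variation distance at most $\sqrt{2\epsilon}$.*

*Proof.* We show by induction on $\tau$ that the joint affinity is at least $1-\epsilon$. Given the first observation, the remaining observations have affinity at least $1-(\epsilon-\epsilon_1)$. The joint affinity is therefore at least $(1-\epsilon_1)(1-\epsilon+\epsilon_1)\ge1-\epsilon$.

By Cauchy–Schwarz, two laws with affinity $a$ have total variation distance at most $\sqrt{1-a^2}$. This is at most $\sqrt{2\epsilon}$. ∎
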